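# Counting Dijkstra calls in shortest path reoptimization: tropical rank and Dijkstrable subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some arcs of a network with real costs become cheaper, no negative cycle arises, and the shortest paths from a root must be updated. We ask how many calls to Dijkstra's algorithm this takes when the changed arcs and their new costs are fixed, while the old network is arbitrary and is explored only through such calls. For deterministic algorithms we determine the worst-case number exactly, for every change. If no node is both a tail and a head of changed arcs, it is the tropical rank of the matrix of the new costs. In general it is an extension $\rho$ of that rank to digraphs. In the same model, randomized algorithms need $\Omega(\log\rho)$ calls. We also characterize the Dijkstrable subgraphs of Pallottino and Scutellà. The acyclic graphs that are Dijkstrable for all negative costs are the starpaths, with any of the path arcs replaced by triangles.

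**Keywords:** shortest paths, reoptimization, tropical rank, lower bounds.

## 1 Reoptimizing by Dijkstra calls

When arc costs increase, the old optimal potentials stay feasible, and one run of Dijkstra's algorithm restores the shortest paths. Decreases are harder, since they produce negative reduced costs. The classical methods handle them by running Dijkstra's algorithm several times, and the number of runs governs their complexity.

Gallo [10] uses one run per changed arc, and Fujishige [9] one per star of arcs at a common node. Pallottino and Scutellà [15] call a subgraph *Dijkstrable* if one run suffices for it, whatever the non-negative reduced costs of the other arcs. They prove that *starpaths*, which are paths with a star at each end, are Dijkstrable, and suggest that no more complex structure is. Their algorithm treats one starpath per run. They bound its number of runs by the number of negative arcs and by the number of their end nodes. In related work, Cantone and Faro [3] give a bound in terms of the number of heads of negative arcs, and Dinitz and Itzhak [5] one in terms of the number of negative arcs on a shortest path.

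A different line of research solves the problem from scratch. For real costs, Fineman's improvement on Bellman–Ford [7] has led to the randomized $m^{1+o(1)}$ algorithm of Hair, Li, Li and Zhang [13]. For integer costs there is a deterministic near-linear algorithm [12], and a randomized reduction to $n^{o(1)}$ non-negative problems when the costs are polynomially bounded [1]. These methods inspect and modify the arcs of the network individually. The lower bounds of Eppstein [6] and of Atalig et al. [2] count operations on single arcs.

It seems that nobody has asked for the *least* number of runs that a given change requires. We treat the old network as a black box that answers Dijkstra calls, take the worst case over that network, and prove the following.

- For every change $H$, the best deterministic algorithm makes exactly $\rho(H)$ calls, where $\rho$ extends the tropical rank of a matrix [4] (Theorem 3). This number is never larger than the number of stars needed to cover the change, and it can be 1 when arbitrarily many stars are needed.
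- Every randomized algorithm needs $\Omega(\log\rho(H))$ calls (Theorem 4).
- In the setting of [15], where the reduced costs are fixed too, the Dijkstrable subgraphs are described by a condition that can be tested in polynomial time (Theorem 5). If only the shape is fixed, the suggestion of [15] is correct up to triangles (Theorem 6).

The lower bounds concern calls, not running time, and do not apply to the methods of [1, 7, 12, 13].

Section 2 describes the model. Section 3 introduces $\rho$, proves the upper and lower bounds, and then turns to Dijkstrable subgraphs.

## 2 The problem

Let $G=(N,A)$ be a digraph with real arc costs and no negative cycle; parallel arcs are allowed. Let $r$ be a root from which every node can be reached, and let $\pi$ be the vector of the distances from $r$.

A *change* is a digraph $H=(N_H,K)$, $K\neq\emptyset$, with real costs $c'$ and without loops, parallel arcs, isolated nodes or negative cycles. We call $G$ a *host* of $H$ if $N_H\subseteq N$ and the graph $G+H$, obtained by inserting the arcs of $H$, has no negative cycle. The problem is to compute the vector $d^*$ of the distances from $r$ in $G+H$. We write $n$ and $m$ for the numbers of nodes and arcs of $G+H$.

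Lowering the cost of an arc amounts to inserting a cheaper copy of it. If some costs also increase, one preliminary run of Dijkstra's algorithm disposes of them.

A *potential* $\varphi$ assigns a real number to each node. It is *feasible* for a graph if $\varphi_j\le\varphi_i+c_{ij}$ on all its arcs, and an arc is *tight* if equality holds. For a graph $X$ without negative cycles and labels $x_i\in\mathbb R\cup\{\infty\}$, let

$$X(x)_j=\min_i\,\{x_i+\operatorname{dist}_X(i,j)\},$$

where $\operatorname{dist}_X(j,j)=0$ for every node $j$. Given a feasible potential for $X$, one run of Dijkstra's algorithm computes $X(x)$.

**Definition 1:** A *forward Dijkstra call* is specified by a set $F$ of auxiliary arcs with real costs, possibly with auxiliary end nodes, a potential $\varphi$, and labels $x$. If $\varphi$ is not feasible for $G+F$, the answer is "rejected". Otherwise the answer is $y=(G+F)(x)$, together with all the arcs of $G$ that have finite labels at both ends and are tight for $y$. A *backward call* is the same operation on the reverse of $G$.

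An algorithm receives $N$, $r$, $H$, $\pi$ and the arcs of $G$ that are tight for $\pi$. Anything else about $G$ must be learned through calls. All other computation is free. We denote by $h(H)$ the least number such that some deterministic algorithm finds $d^*$ with at most $h(H)$ calls on every host of $H$.

The algorithms for cost decreases in [9, 10, 15] fit this model. In them, $\varphi$ is the current dual vector and $F$ consists of the installed arcs of $H$ with non-negative reduced cost. The negative arcs treated in a phase serve only to set $x$. The tight arcs are returned because [15] uses them to build the next starpath.

## 3 The number of calls

The host determines $\pi$, so a quantity that depends only on $H$ should be unaffected when costs are replaced by reduced costs. The following one has this property.

**Definition 2:** Let $p$ be a feasible potential for $H$. The *blocks* of $p$ are the connected components, ignoring directions, of the graph formed by the tight arcs of $H$ and their end nodes. The *rank* $\rho(H)$ is the largest number of blocks of a feasible potential.

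### 3.1 Some simple cases

Let $\nu(H)$ be the largest number of pairwise node-disjoint arcs of $H$. Choosing one arc in each block gives

$$\rho(H)\le\nu(H).\tag{1}$$

Thus stars and triangles have rank 1. Every digraph has costs for which (1) is an equality: give cost 0 to $\nu(H)$ disjoint arcs and cost 1 to the others, and take $p=0$.

Call $H$ *bipartite* if no node is both a tail and a head. Its *cost matrix* has a row for each tail, a column for each head, and entries $c'_{ij}$, with $\infty$ for missing arcs. A square matrix is *tropically nonsingular* if its assignment problem has a finite optimum that is attained only once. The *tropical rank* of a matrix is the largest order of a tropically nonsingular submatrix.

The next lemma is essentially the argument of Develin, Santos and Sturmfels [4, Theorem 4.2], which also counts components of tight graphs. We give a proof that allows infinite entries.

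**Lemma 1:** If $H$ is bipartite, $\rho(H)$ is the tropical rank of its cost matrix.

*Proof:* Let $p$ have $t$ blocks, and choose a tight arc $(u_a,v_a)$ in each. In the submatrix with rows $u_a$ and columns $v_a$, the reduced costs are zero on the diagonal and positive elsewhere. So the diagonal is the only optimal assignment.

Conversely, take a nonsingular submatrix of order $t$, arranged so that its diagonal is optimal. The diagonal stays optimal if the other entries are lowered by a small $\eta>0$. Assignment duality then gives a potential on these $2t$ nodes for which the diagonal arcs are tight and the other arcs of the submatrix have slack at least $\eta$. Give the remaining tails a very large potential and the remaining heads a very small one. The result is feasible and has exactly $t$ blocks. □

**Example 1**

Let $H$ join each of $s$ tails to each of $s$ heads, with $c'_{ij}=\min_{1\le z\le t}(\alpha_{iz}+\beta_{zj})$. These are the costs of new connections routed through $t$ hubs, which need not be known. Covering $H$ takes $s$ stars, while $\rho(H)\le t$ by [4, Theorem 1.4].

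**Example 2**

Let $H$ join tail $i$ to head $j$ whenever $i\ne j$, for $1\le i,j\le s$ and $s\ge2$, with all costs equal. In a submatrix of order at least 3, every row has two finite entries. Hence every finite assignment has an alternating cycle and is not unique. The first two rows and columns are nonsingular, so $\rho(H)=2$, while $\nu(H)=s$.

### 3.2 The algorithm

We alternate between the change and the host, as in the hybrid methods of [5]. The scheme is standard, and the new point is the bound on its length. Set $y^0=\pi$. Phase $t=1,2,\dots$ has two steps:

- compute $x^t=H(y^{t-1})$; if $x^t=y^{t-1}$, return this vector and stop;
- compute $y^t=G(x^t)$ by a forward call with $F=\emptyset$ and $\varphi=\pi$.

Labels never increase, and each is the cost of a walk from $r$. So they are at least $d^*$, and the label of $r$ is always 0. The vector returned is feasible for both $G$ and $H$, and therefore equals $d^*$. A search from $r$ along tight arcs then gives a shortest path tree.

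**Lemma 2:** If phase $t$ makes a call, some arc $(i,j)$ of $H$ is tight for $d^*$ and satisfies $y^{t-1}_i=d^*_i$ and $y^{t-1}_j>d^*_j=x^t_j$.

*Proof:* We have $y^{t-1}\ne d^*$, since $H(d^*)=d^*$. Take a shortest path from $r$ to a node with a wrong label, and let $(i,j)$ be its first arc whose head has a wrong label. This arc is violated by $y^{t-1}$, which is feasible for $G$. So it belongs to $H$, and $x^t_j=d^*_j$. □

In particular, every phase that makes a call corrects a new label, and the algorithm terminates.

**Theorem 1:** On every host of $H$, the algorithm makes at most $\rho(H)$ calls.

*Proof:* Suppose it makes $q$ calls. Let $\mu_j$ be the first $t$ with $x^t_j=d^*_j$. Each $x^t$ is feasible for $H$, so

$$\mu_j\le\mu_i\qquad\text{for every arc }(i,j)\text{ of }H\text{ that is tight for }d^*.\tag{2}$$

Put $p=d^*+\varepsilon\mu$, with $\varepsilon>0$ so small that slack arcs stay slack. By (2), $p$ is feasible for $H$. Its tight arcs are the arcs that are tight for $d^*$ and have $\mu_i=\mu_j$. Thus $\mu$ is constant on each block of $p$.

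For $t\le q$, take the arc $(i,j)$ of Lemma 2. It has $\mu_j=t$ and $\mu_i\le t$, hence $\mu_i=t$ by (2). So $p$ has a block on which $\mu=t$, for each $t=1,\dots,q$. Therefore $q\le\rho(H)$. □

With Fibonacci heaps [8] in both steps, we obtain:

**Corollary 1:** Given a feasible potential for $H$ alone, reoptimization takes $O(\rho(H)(m+n\log n))$ deterministic time.

Such a potential is found in $O(|K|)$ time if $H$ is acyclic or has non-negative costs, and in $O(|N_H||K|)$ time in general. The algorithm does not need to know $\rho(H)$.

### 3.3 The lower bounds

We construct hosts in which the blocks must be traversed in a hidden order. A call then behaves like a pivot step of quicksort, and an adversary can make the pivot extreme, as in McIlroy [14]. A gradually revealed order is also used in [2]. Our additional task is to neutralize arbitrary auxiliary arcs and potentials, and to keep the hidden arcs from ever being tight.

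#### 3.3.1 A family of hosts

Write $\rho=\rho(H)$. Fix a feasible potential $p$ with blocks $B_1,\dots,B_\rho$, and a tight arc $(u_a,v_a)$ in each $B_a$.

Extend $p$ by zero outside $N_H$. For $\gamma>0$, replace every cost $c_{ij}$ by $\gamma(c_{ij}+p_i-p_j)$, and every potential or label vector $z$ in a call by $\gamma(z-p)$. This transforms hosts, calls and answers reversibly. We may therefore assume that *every arc of $H$ either has cost 0 and lies in a block, or has cost greater than $\rho+1$*, and that the arcs $(u_a,v_a)$ have cost 0.

Add three nodes $r,u_0,v_0$, and put $B_0=\{u_0,v_0\}$. All our hosts contain the following *fixed arcs*:

- $(r,j)$ for each $j\ne r$, of cost 1 if $j\in\{v_0,\dots,v_\rho\}$ and of cost 0 otherwise;
- $(u_a,v_a)$ for $a=0,\dots,\rho$, of cost 1.

The other arcs are defined by a set $U_0\subseteq\{0,\dots,\rho\}$ and a sequence of $T\le\rho$ *splits*. Split $t$ divides $U_{t-1}$ into three ordered parts $(L_t,U_t,R_t)$, which may be empty. Whenever $a$ lies in an earlier part than $b$, the split creates a *hidden arc of level $t$*:

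$$(v_a,u_b),\quad\text{of cost }\delta_t-1,\qquad\text{where }\delta_t=\frac{3^{\,t-\rho}}{\rho+1}.$$

The *classes* are the sets $L_1,\dots,L_T,U_T,R_T,\dots,R_1$, in this order. There is a hidden arc $(v_a,u_b)$ exactly when the class of $a$ precedes that of $b$.

In each of these graphs, $\pi$ is 1 on the nodes $v_a$ and 0 elsewhere, and the tight arcs are the fixed arcs. So the input of the algorithm does not depend on the splits.

For $b\in U_0$, let $\kappa_b$ be the number of classes that precede the class of $b$ and contain a nonzero index.

**Lemma 3:** Each of these graphs is a host of $H$, and $-\kappa_b\le d^*(u_b)<-\kappa_b+1$ for all $b\in U_0$.

*Proof:* Only hidden arcs are negative. Each costs more than $-1$, and a simple path or cycle contains at most $\rho+1$ of them. So a simple path or cycle through a positive arc of $H$ has positive cost, and we may disregard these arcs.

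Apart from the arcs leaving $r$, each remaining arc either stays inside some $B_a$ or is a hidden arc leading to a later class. Hence no remaining cycle contains a hidden arc, and no cycle is negative.

A path from $r$ to $u_b$ leaves at most one set $B_a$ in each class preceding that of $b$, gaining less than 1 each time. To leave $B_0$ it must first pay 1 to enter $v_0$. Its cost is therefore at least $-\kappa_b$.

Conversely, choose a nonzero index $a$ in each of the $\kappa_b$ classes. Starting from $r$, traverse the corresponding arcs $(u_a,v_a)$ of $H$ in order, linked by hidden arcs, and end at $u_b$. This path costs at most $-\kappa_b+\rho\,\delta_\rho<-\kappa_b+1$. □

Fixed arcs of very large cost can be added without affecting this proof or the next. The hosts can thus be made strongly connected, with an old, more expensive copy of every arc of $H$.

#### 3.3.2 What one call reveals

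**Lemma 4:** Fix the first $t-1$ splits, with $|U_{t-1}|\ge2$, and fix a call. Let $S_t$ stand for $L_t$ if the call is forward, and for $R_t$ if it is backward. There are distinct $a,b\in U_{t-1}$ with the following property: if split $t$ has $a\in S_t$ and $b\notin S_t$, then the answer is determined by the first $t$ splits.

*Proof:* Reversing all arcs, and exchanging $u$ with $v$ and $L$ with $R$, preserves the form of the hidden arcs and of the arcs $(u_a,v_a)$. About the other arcs we use only that they are fixed. So we may assume that the call $(F,\varphi,x)$ is forward.

Write $U=U_{t-1}$. Let $G_s$ consist of the fixed arcs, the hidden arcs of level at most $s$, and $F$.

If $\varphi$ is not feasible for $G_{t-1}$, the call is rejected and any $a,b$ will do. If $\varphi(u_b)-\varphi(v_a)>\delta_t-1$ for some distinct $a,b\in U$, choose this pair. Split $t$ then creates the violated arc $(v_a,u_b)$, and the call is rejected.

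In the remaining case the call is accepted whatever the later splits are, because hidden arcs of level at least $t$ join indices in $U$ and cost at least $\delta_t-1$. Moreover, for distinct $e,g\in U$,

$$\varphi(v_g)\le\varphi(u_g)+1\le\varphi(v_e)+\delta_t.\tag{3}$$

Let $y'=G_{t-1}(x)$. Choose $a\in U$ minimizing $y'(v_a)$, call the minimum $\lambda$, and let $b$ be any other index in $U$. If $\lambda=\infty$, no hidden arc of level at least $t$ is ever reached, and the answer is that of $G_{t-1}$. So suppose that $\lambda$ is finite and $a\in L_t$, and let $y=G_t(x)$.

For each $f\in U_t$, the arc $(v_a,u_f)$ has level $t$. Hence

$$y(u_f)\le\lambda+\delta_t-1.\tag{4}$$

Next take $e\in U_t$ with $y(v_e)$ finite, and a path attaining this label. Let $v_g$ be the first node of the path in $\{v_i:i\in U\}$. Up to $v_g$ the path lies in $G_{t-1}$, so it arrives there with value at least $\lambda$. The rest costs at least $\varphi(v_e)-\varphi(v_g)$, which is at least $-\delta_t$ by (3). Thus, for all $e\in U_t$,

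$$y(v_e)\ge\lambda-\delta_t.\tag{5}$$

A hidden arc of level greater than $t$ has the form $(v_e,u_f)$ with $e,f\in U_t$, and has cost $w\ge3\delta_t-1$. By (4) and (5),

$$y(v_e)+w\ \ge\ \lambda+2\delta_t-1\ >\ y(u_f).$$

No such arc improves a label or is tight. So the answer is that of $G_t$. □

**Theorem 2:** No deterministic algorithm finds $d^*$ on all hosts of $H$ with fewer than $\rho(H)$ calls.

*Proof:* Suppose that $\rho-1$ calls always suffice; by adding idle calls, assume that exactly $\rho-1$ are made. Start with $U_0=\{0,\dots,\rho\}$. At call $t$, take $a$ from Lemma 4, and choose the split with $S_t=\{a\}$ and $U_t=U_{t-1}\setminus\{a\}$. The answer is then valid for all later splits.

After the last call, $U_{\rho-1}=\{e,f\}$, with $e\neq0$, say. Split $\rho$ can place $e$ before $f$, or $f$ before $e$. The two hosts give the same input and the same answers. Their values of $\kappa_f$ differ by 1, so their distances differ by Lemma 3. The algorithm is wrong on one of them. □

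Theorems 1 and 2 and Lemma 1 together give the main result.

**Theorem 3:** For every change $H$, $h(H)=\rho(H)$. If $H$ is bipartite, this is the tropical rank of its cost matrix.

**Corollary 2:**

(a) For a fixed set of changed arcs, the maximum of $h(H)$ over the new costs is $\nu(H)$.

(b) If $H$ is bipartite and distinct matchings have distinct costs, then Fujishige's algorithm, applied to the stars of a minimum vertex cover, makes the optimal number of calls.

(c) Computing $h(H)$ is NP-hard, even for bipartite changes with equal costs.

*Proof:* Part (a) follows from (1) and the remark after it. In (b), the nodes of a maximum matching define a nonsingular submatrix. So $\rho(H)=\nu(H)$, which is the size of a minimum vertex cover by König's theorem.

In (c), nonsingular submatrices correspond to matchings that are the only perfect matching on their own nodes. Finding the largest size of such a matching is NP-hard in bipartite graphs [11]. □

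#### 3.3.3 Randomized algorithms

**Theorem 4:** Suppose that a randomized algorithm always makes at most $q$ calls, and finds $d^*$ with probability at least $2/3$ on every host of $H$. Then $q\ge\frac19\lfloor\log_3\rho(H)\rfloor$.

*Proof:* Let $T=\lfloor\log_3\rho\rfloor$, and assume $T\ge1$. Take $U_0=\{1,\dots,3^T\}$, and let each of $T$ splits be uniformly random with three parts of equal size. By averaging, we can fix the coins of the algorithm so that it succeeds with probability at least $2/3$ on this random host. Assume that it makes exactly $q$ calls.

Expose the splits one at a time. Before exposing split $t$, apply Lemma 4 to the first call not yet answered. This call is determined by the splits already exposed. Say that split $t$ *succeeds* if $a\in S_t$ and $b\notin S_t$. In that case answer the call and move to the next one. Conditionally on the past, a split succeeds with probability at least $\frac13\cdot\frac23=\frac29$.

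Let $Z$ be the number of trials needed for $q$ successes, where trials after the first $T-1$ are replaced by coin tosses with success probability $2/9$. Then $\mathbb E[Z]\le9q/2$, so $\Pr(Z\ge T)\le9q/(2T)$.

If $Z\le T-1$, the output is determined by the first $T-1$ splits. The last split orders three indices uniformly at random, and by Lemma 3 the six orders give six different vectors $d^*$. Therefore

$$\frac23\le\frac16+\frac{9q}{2T},$$

which gives $q\ge T/9$. □

So a class of changes can be handled with a bounded number of calls, with or without randomization, if and only if its rank is bounded.

### 3.4 Which subgraphs are Dijkstrable

So far $\pi$ has varied with the host. For a particular $\pi$, the signs of the reduced costs may make fewer calls sufficient. For instance, a path with $2s-1$ arcs has rank $s$, since any subset of its arcs can be made the tight set. Yet one call suffices for it if all its reduced costs are non-positive [15]. We now characterize the subgraphs for which the one-call procedure of [15] works.

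In this subsection all costs are reduced costs. Let $D$ be an acyclic digraph with costs $\bar c\le0$, with at least one arc and without parallel arcs or isolated nodes. Let $d_v$ be the least cost of a path of $D$ ending at $v$, the empty path included. A *completion* of $D$ adds nodes, with label $d_v=0$, and arcs of non-negative cost, without creating a negative cycle.

The procedure starts from the labels $d$, with the nodes of negative label in a queue. It repeatedly extracts a node of least label, relaxes the arcs leaving it, and queues every node whose label improves. The graph $D$ is *Dijkstrable* if in no completion is a node extracted twice.

**Theorem 5:** $D$ is Dijkstrable if and only if, for every arc $(u,v)$ with $\bar c_{uv}<0$ and every node $q$ of $D$,

$$d_q+\bar c_{uv}<d_v\quad\Longrightarrow\quad\operatorname{dist}_D(u,q)\le d_q+\bar c_{uv}-d_v.\tag{6}$$

*Proof:* Assume (6), and suppose that $(u,v)$ is the first negative arc to improve a label. At that moment the label of $u$ is $d_q+w$, where $w\ge0$ is the cost of a walk from some node $q$ to $u$. Hence $d_q+w+\bar c_{uv}<d_v$. Since $d_v\le\bar c_{uv}$, we have $d_q<0$, so $q$ lies in $D$. Now (6) gives $\operatorname{dist}_D(u,q)+w<0$, which yields a negative cycle. Thus only non-negative arcs improve labels, and no node is extracted twice.

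Conversely, suppose that (6) fails for $(u,v)$ and $q$. Then $q\notin\{u,v\}$, and we can choose $w$ and $\eta$ with

$$\max\{0,-\operatorname{dist}_D(u,q)\}<w<d_v-\bar c_{uv}-d_q,\qquad0<\eta<\min\{w,-\bar c_{uv}\}.$$

Add a node $z$ and arcs $(q,u)$, $(q,z)$, $(v,z)$, with costs $w$, $w-\eta$, $0$. Every cycle uses $(q,u)$ and has positive cost, so this is a completion.

We have $d_q+w<d_u\le0$. So $q$ is extracted, which lowers the label of $u$ to $d_q+w$ and leaves $z$ with a smaller label. Until $u$ is extracted with its new label, no other label in $D$ changes. Hence $z$ is extracted before that, with label at least $\min\{d_q+w-\eta,\ d_v\}$. Afterwards the path $q,u,v,z$ offers the strictly smaller value $d_q+w+\bar c_{uv}$, and $z$ is extracted again. □

Condition (6) can be tested with one topological pass from each tail.

**Example 3**

Let $D$ be bipartite, with all costs $-1$. Then (6) says that every tail is joined to every head. So complete bipartite graphs with equal costs are Dijkstrable, however large they are.

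Now give cost $-1$ to the arcs in Example 2. A partition of these arcs into Dijkstrable subgraphs writes the matrix with zeros on the diagonal and ones elsewhere as a sum of matrices of ordinary rank one. That matrix is invertible, so the partition has at least $s$ parts. Nevertheless two calls suffice, by Theorem 1.

It remains to see which shapes are Dijkstrable regardless of their costs.

**Definition 3:** A *starpath* consists of a path $w_0,\dots,w_s$, with $s\ge0$, together with any number of pendant arcs entering $w_0$ or leaving $w_s$. A *starpath with triangles* is obtained by adding, for some of the path arcs $(w_l,w_{l+1})$, a new node $z_l$ and the arcs $(w_l,z_l)$ and $(z_l,w_{l+1})$.

**Theorem 6:** The following are equivalent:

(i) $D$ is Dijkstrable for every choice of negative costs;

(ii) any two node-disjoint arcs of $D$ lie on a common directed path;

(iii) $D$ is a starpath with triangles (possibly none).

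*Proof:* Throughout, a node is considered to reach itself.

(i)⇒(ii). Let $e=(u,v)$ and $f=(p,q)$ be node-disjoint arcs on no common path. Since $D$ is acyclic, we may assume by symmetry that $u$ does not reach $p$. Then no path from $u$ contains $f$. Let $M$ be the number of nodes. Give $e$ cost $-2M$, give $f$ cost $-4M$, and give the other arcs cost $-1$.

Put $\theta=d_q+\bar c_{uv}-d_v$. From $d_q\le-4M$ and $d_v>-5M$ we get $\theta<-M$, so the premise of (6) holds. If $q$ reaches $v$, no path from $u$ to $q$ contains $e$, and $\operatorname{dist}_D(u,q)>-M>\theta$. Otherwise $d_v>-3M$, and $\operatorname{dist}_D(u,q)>-3M>\theta$. In both cases (6) fails.

(ii)⇒(iii). Let $P=p_0,\dots,p_t$ be a path with the most arcs, and let $f=(a,b)$ be an arc outside $P$. Let $i$ be the largest index such that $p_i$ reaches $a$, or $-1$ if there is none. Let $j$ be the least index such that $b$ reaches $p_j$, or $t+1$ if there is none. By acyclicity, $i<j$.

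An arc $(p_l,p_{l+1})$ of $P$ with $i\le l<j$ lies on no path with $f$, so it shares a node with $f$. This is possible only if $l=i$ and $a=p_i$, or if $l+1=j$ and $b=p_j$. There are three cases.

- Suppose $i\ge0$ and $j\le t$. If $j=i+1$, then $f$ is parallel to an arc of $P$ or yields a longer path, and both are excluded. Hence $j=i+2$, and $f$ is the chord $(p_i,p_{i+2})$.
- Suppose $i=-1$. Then $j\ge1$, since $P$ is longest. Taking $l=0$ gives $f=(a,p_1)$, with $a$ outside $P$.
- Suppose $j=t+1$. Symmetrically, $f=(p_{t-1},b)$, with $b$ outside $P$.

If $t=1$, arcs of the last two kinds cannot both occur, as they would give a longer path or violate (ii). So $D$ is a star.

If $t\ge2$, acyclicity shows that the arcs of the last two kinds are pendant. Condition (ii) rules out three pairs: $(p_i,p_{i+2})$ with $(p_{i+1},p_{i+3})$; $(a,p_1)$ with $(p_0,p_2)$; and $(p_{t-1},b)$ with $(p_{t-2},p_t)$. So $D$ is a starpath with triangles. Its path begins at $p_1$ if there is an arc of the second kind, and at $p_0$ otherwise. Its last node is chosen symmetrically.

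(iii)⇒(i). Let $(u,v)$ and $q$ satisfy the premise of (6). Since $d_v\le d_u+\bar c_{uv}$, we have $d_q<d_u\le0$. So $q$ has an entering arc and does not reach $u$.

Put $w=u$ if $u$ is one of the nodes $w_l$. Otherwise $v$ is one of them, and we put $w=v$. In either case $w$ reaches $q$, and every path to $q$ from a node without entering arcs passes through $w$. Hence $\operatorname{dist}_D(w,q)=d_q-d_w$. If $w=u$, then (6) follows from $d_v\le d_u+\bar c_{uv}$. If $w=v$, it follows from $\operatorname{dist}_D(u,q)\le\bar c_{uv}+\operatorname{dist}_D(v,q)$. □

## 4 Conclusions

When the old network is arbitrary and is explored only through Dijkstra calls, the deterministic cost of reoptimization is exactly the rank of the change. The optimum is attained by alternating between the change and the host. Backward searches, updated potentials, auxiliary arcs and knowledge of the tight arcs do not save a single call in the worst case.

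Three questions remain open here. First, we have placed the randomized number of calls only between $\Omega(\log\rho)$ and $\rho$. Second, the hidden costs in our hosts take $\Theta(\rho)$ bits, and we do not know whether Theorem 2 survives when costs are polynomially bounded integers. Third, for fixed reduced costs we have characterized the Dijkstrable subgraphs, but have not determined how many calls each of the other subgraphs needs.
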